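# Recovering Generic Point Clouds via Ellipsoid Barcodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rips barcodes of a point cloud can forget most of its geometry. Rips-type ellipsoid barcodes replace balls by ellipsoids oriented by principal component analysis of the $k$ nearest neighbors, and they have been observed to classify shapes better. We show that they can retain the entire point cloud. Let $k>n\ge2$, and suppose that a cloud in $\mathbb R^n$ and the chosen axis lengths are jointly generic. Then $n(n+1)/2$ ellipsoid barcodes in degree zero determine the cloud up to isometry and finitely many alternatives, regardless of the number of points. In general no smaller number suffices. One further barcode removes all alternatives, provided that its minimum spanning tree joins only mutual $k$-nearest neighbors. Under these assumptions four barcodes determine a cloud in the plane, and seven determine a cloud in space. The condition on the tree cannot be dropped. It holds with high probability for $N$ samples from an Ahlfors regular measure with compact connected support, once $k$ exceeds a constant multiple of $\log N$.

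## Introduction

A barcode is a summary of a dataset, and the inverse problem of persistent homology asks how much this summary leaves out [OS20]. For the Rips filtration the loss can be severe. The barcode in degree zero is the unordered list of edge lengths of a minimum spanning tree, and on an open set of point clouds the higher barcodes add nothing (see [SK24] and Example 4.1).

Canova, Kališnik, Moser, Rieck and Žegarac [CKM+24], building on [BKSW18, KL24], grow ellipsoids around the data points instead of balls. The directions of the axes come from local principal component analysis (PCA), and the user chooses their ratios. The experiments in [CKM+24] are designed to find out when an ellipsoid barcode carries more information than a Rips barcode, and they show a gain in classification accuracy. The stability theorem of that paper bounds the change of the barcode by the change of the cloud, but gives no bound in the other direction.

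In this paper we prove that a few ellipsoid barcodes in degree zero can carry all of the information. Let $k>n\ge2$ and $D=n(n+1)/2$. Call a vector of $n$ semi-axis lengths a *shape*. For almost every choice of $D+1$ shapes, made once and for all, and almost every cloud of $N>k$ points in $\mathbb R^n$, we show the following.

- Up to isometry, only finitely many clouds have the same first $D$ barcodes. Locally, the cloud is a Lipschitz function of these barcodes (Theorem 3.1(a),(b)). The number $D$ is optimal when $N\ge 2k+2$ (Proposition 3.2).
- Suppose that the minimum spanning tree for the last shape joins only mutual $k$-nearest neighbors. Then the $D+1$ barcodes determine the cloud up to isometry, among all clouds whose ellipsoids are well defined (Theorem 3.1(c)).
- The condition on the tree is automatic for $k=N-1$. For random samples of a regular measure on a connected compact set, it holds with high probability when $k\ge C\log N$ (Corollary 4.2). Without it uniqueness can fail (Example 3.3).

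The barcodes are unlabeled. We are told neither which points produce a bar nor which bars in different barcodes belong together.

The closest earlier work is that of Beers, Harrington, Leygonie, Lim and Theran [BHL+24]. They connect fibers of persistence to rigidity theory, and show that the Rips barcodes determine a generic cloud when an associated graph is globally rigid. In degree zero, Rips persistence supplies only a tree. Derivatives of barcodes of point clouds are studied in [GHO16, LOT22]. The persistent homology transform is injective [TMB14, CMT22], but changes when the data are rotated. Distributed persistence [SWB22] uses the barcodes of many labeled subsets. Outside persistence, the list of all pairwise distances determines a generic cloud [BK04]. We know of no earlier inverse theorem for ellipsoid filtrations.

Our proof treats each ellipsoid as a rigid body, and each contact as a bar joining two bodies. Tay [Tay84] showed that $D$ spanning trees of generic bars make a system of bodies rigid; see [CJW13] for global rigidity. These theorems do not apply here, because PCA and a few shape parameters dictate all our bars. We borrow from White and Whiteley [WW87] the idea of specializing all bars of one tree to a common line. We use transcendence degrees as in unlabeled rigidity [GTT19]. The remaining ingredients are an inverse theorem for two touching ellipsoids and a monodromy theorem for PCA frames.

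The results concern exact barcodes, and we give no efficient reconstruction algorithm. Clouds lying exactly on a sphere, for example, are not covered once $N>n+1$. For $n\ge3$ we use ellipsoids with $n$ different axis lengths, which Algorithm 1 of [CKM+24] permits. In the plane these are the usual ellipses with one axis ratio.

Section 1 fixes the definitions. Section 2 studies a single pair of ellipsoids. Section 3 states the main theorem, discusses the obstructions and gives the proof. Section 4 treats two families of examples. The monodromy argument is in the appendix.

## 1 Preliminaries: Ellipsoid Barcodes and Genericity

Unless stated otherwise, $2\le n<k<N$. We write $D=n(n+1)/2$ for the dimension of the isometry group of $\mathbb R^n$.

A **point cloud** is a tuple $X=(x_1,\dots,x_N)$ in $\mathbb R^n$. Two clouds are **congruent** if they differ by an isometry and a relabeling. For a set $A$ of $k$ indices, let $c_A$ be the centroid of the corresponding points and put
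$$\Sigma_A(X)=\sum_{l\in A}(x_l-c_A)(x_l-c_A)^T .$$
Choosing an orthonormal basis of the sum-zero hyperplane in $\mathbb R^A$ gives $\Sigma_A=Z_AZ_A^T$. Here $Z_A$ is an $n\times(k-1)$ matrix whose entries are independent linear forms in $X$.

**Definition 1.1.** A cloud is **admissible** if its points are distinct, the set $A_i\not\ni i$ of indices of the $k$ nearest neighbors of each $x_i$ is unique, and each $\Sigma_{A_i}(X)$ has simple spectrum. A **principal frame** $U_i$ is an orthogonal matrix of eigenvectors of $\Sigma_{A_i}(X)$, in order of decreasing eigenvalue. It is unique up to the signs of its columns.

**Definition 1.2** (Ellipsoid barcode [CKM+24]). A **shape** is a vector $a\in(0,\infty)^n$. For an admissible cloud put $S_i=U_i\operatorname{diag}(a_1^2,\dots,a_n^2)U_i^T$. The ellipsoid at $x_i$ at scale $\varepsilon$ is
$$\{z\mid (z-x_i)^TS_i^{-1}(z-x_i)\le\varepsilon^2\}.$$
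Let $\varepsilon_{ij}(X,a)$ be the least scale at which the ellipsoids at $x_i$ and $x_j$ meet. The flag filtration with these edge values is the **Rips-type ellipsoid filtration**. We denote its barcode in degree zero by $B(X,a)$, and the bottleneck distance by $d_b$.

All bars of $B(X,a)$ start at $0$. The $N-1$ finite ones end at the edge values of a minimum spanning tree. Multiplying $a$ by a scalar only rescales the barcode. Comparison with balls gives
$$\frac{\|x_i-x_j\|}{2\max_r a_r}\le\varepsilon_{ij}(X,a)\le\frac{\|x_i-x_j\|}{2\min_r a_r}.\tag{1}$$

**Definition 1.3.** A spanning tree of $X$ is **mutual** if $j\in A_i$ and $i\in A_j$ for each of its edges $ij$.

**Definition 1.4.** A tuple of real numbers is **generic over** a subfield $F\subset\mathbb R$ if its entries are algebraically independent over $F$. It is **generic** if this holds for $F=\mathbb Q$.

Over a countable field almost every tuple is generic. A generic cloud is admissible. This notion is the one customary in rigidity theory, and is stronger than the $k$-genericity of [CKM+24].

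A set is *semialgebraic over $F$* if it is a finite Boolean combination of polynomial inequalities with coefficients in $F$. By the Tarski–Seidenberg theorem, this includes every set defined by a first-order formula with parameters in $F$ [BCR98]. Admissibility, principal frames, edge values and barcodes can all be defined in this way over $\mathbb Q$.

**Lemma 1.5.** *Let $S$ be semialgebraic over $F$.*

*(a) If $S$ contains a point generic over $F$, it contains a neighborhood of that point. In particular, consider an analytic function on a connected open set whose graph is semialgebraic over $F$. If it vanishes at a point generic over $F$, it vanishes identically.*

*(b) The set $S$ has finitely many isolated points, and their coordinates are algebraic over $F$.*

*Proof.* The nonzero polynomials defining $S$ do not vanish at a generic point, so their signs are constant near it. This gives (a). A semialgebraic set has finitely many connected components. The coordinates of its isolated points therefore form a finite subset of $\mathbb R$ that is semialgebraic over $F$. By (a) this subset contains no transcendental over $F$. ∎

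## 2 Pairs of Ellipsoids and Their Properties

### 2.1 The Point of Contact

Consider ellipsoids with centers $x\ne y$ and positive definite matrices $S,S'$. For $\lambda\in[0,1]$ put
$$w=\big((1-\lambda)S+\lambda S'\big)^{-1}(y-x),\qquad z=x+(1-\lambda)Sw=y-\lambda S'w,\tag{2}$$
and $f(\lambda)=\lambda(1-\lambda)\langle w,y-x\rangle$. The formula for $\varepsilon$ in the next lemma is due to Perram and Wertheim [PW85], and is also the one used in [CKM+24].

An **infinitesimal motion** is a vector field $\zeta(z)=\tau+\Omega z$ with $\Omega$ skew-symmetric.

**Lemma 2.1.** *The ellipsoids first meet at the scale $\varepsilon=(\max f)^{1/2}$. The maximizer $\lambda$ is unique, lies in $(0,1)$, depends analytically on $(x,y,S,S')$, and satisfies*
$$(1-\lambda)^2w^TSw=\lambda^2w^TS'w.\tag{3}$$
*If the two ellipsoids move by infinitesimal motions $\zeta,\zeta'$, then the derivative of $\varepsilon^2$ is*
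$$2\lambda(1-\lambda)\,\langle w,\zeta'(z)-\zeta(z)\rangle .\tag{4}$$

*Proof.* Let $P(u)=(u-x)^TS^{-1}(u-x)$ and define $P'$ likewise, so that $\varepsilon^2=\min_u\max(P,P')$. The function $\lambda P+(1-\lambda)P'$ has its minimum at $z$, with value $f(\lambda)$. Hence $f\le\varepsilon^2$, and
$$f'=P(z)-P'(z),\qquad f''=-2w^T\big(\lambda S^{-1}+(1-\lambda)S'^{-1}\big)^{-1}w<0 .$$
Since $f(0)=f(1)=0$, there is a unique interior maximizer. It is analytic by the implicit function theorem. At the maximizer $P(z)=P'(z)=f$, which gives (3) and $\varepsilon^2\le f$.

The expression $\lambda P(z)+(1-\lambda)P'(z)$ is stationary in $(\lambda,z)$, so we may differentiate it with both held fixed. The derivatives of $P(z)$ and $P'(z)$ are $-2(1-\lambda)\langle w,\zeta(z)\rangle$ and $2\lambda\langle w,\zeta'(z)\rangle$. This gives (4). ∎

From now on $z$ and $w$ are evaluated at the maximizer. We call them the **contact point** and the **contact normal**. Applying an invertible linear map $J$ to both ellipsoids replaces them by $Jz$ and $J^{-T}w$.

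### 2.2 Relation between Edge Values and Relative Position

A **framed pair** consists of points $x\neq y$ with orthogonal matrices $U,V$, whose columns are taken up to sign. Two framed pairs are **congruent** if an isometry carries one to the other, possibly exchanging the two ends. As in Definition 1.2, a framed pair has an edge value $\varepsilon(a)$ for every shape $a$. This is an analytic function on $(0,\infty)^n$.

Let $\ell=\|y-x\|$, $\nu=(y-x)/\ell$, $\xi=U^T\nu$, $\eta=V^T\nu$ and $R=U^TV$. The numbers
$$\alpha_r=\xi_r^2,\qquad\beta_r=\eta_r^2,\qquad C_{rs}=\xi_rR_{rs}\eta_s$$
do not depend on the signs of the columns. The matrix $C$ has row sums $\alpha_r$ and column sums $\beta_s$. We abbreviate
$$\sigma_r=\alpha_r+\beta_r,\quad \delta_r=\beta_r-\alpha_r,\quad \rho_r=\alpha_r\beta_r,\quad \kappa_r=2C_{rr}-\rho_r,$$
$$\rho_r^*=\frac{\sigma_r\kappa_r^2}{(5\sigma_r-8)\rho_r},\qquad \Theta_{rs}=\frac{\rho_s}{\sigma_s}\Big(\frac{C_{rs}}{\beta_s}-\frac{C_{sr}}{\alpha_s}+\frac{C_{rr}\delta_r}{\rho_r}\Big).$$
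Note that $\sum\sigma_r=2$, $\sum\delta_r=0$ and $\delta_r^2=\sigma_r^2-4\rho_r$.

**Definition 2.2.** A framed pair is **nondegenerate** if

1. $\rho_r\kappa_r(5\sigma_r-8)\ne0$ for all $r$;
2. $\sum_{r\in I}\delta_r\neq0$ for every nonempty proper subset $I$ of $\{1,\dots,n\}$;
3. $\sigma_r^2-4\rho_r^*\ne\big(\sum_{s\ne r}\pm\delta_s\big)^2$ for all $r$ and all choices of signs;
4. $\Theta_{rs}+\Theta_{sr}\neq0$ for all $r\ne s$.

**Proposition 2.3.** *If two framed pairs have the same function $\varepsilon(a)$, and one of them is nondegenerate, then they are congruent.*

*Proof.* The value at $a=(1,\dots,1)$ is $\ell/2$, so the lengths agree. We expand around this shape to third order. Put $a_r^2=1+d_r$ and
$$F=U\operatorname{diag}(d)U^T,\quad G=V\operatorname{diag}(d)V^T,\quad H=\tfrac12(F+G),\quad K=\tfrac12(G-F).$$
Write $[M]=\nu^TM\nu$. With $\lambda=(1+u)/2$, Lemma 2.1 gives
$$4\varepsilon^2/\ell^2=\max_u\,(1-u^2)\,[(I+H+uK)^{-1}].$$
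Up to terms of order four in $(u,d)$, the function being maximized is
$$1-[H]+\big([H^2]-u[K]-u^2\big)+\big(u[HK+KH]+u^2[H]-[H^3]\big).$$
The maximizer is $u=-[K]/2+O(\|d\|^2)$, and $HK+KH=\frac12(G^2-F^2)$. The homogeneous terms of $4\varepsilon^2/\ell^2$ of degrees one to three are therefore
$$\phi_1=-\tfrac12\langle\sigma,d\rangle,\qquad \phi_2=\tfrac14\sum_r\sigma_rd_r^2+\tfrac12\sum_{r,s}C_{rs}d_rd_s+\tfrac1{16}\langle\delta,d\rangle^2,$$
$$-8\phi_3=\sum_r\sigma_rd_r^3+2\sum_{r,s}C_{rs}(d_r^2d_s+d_rd_s^2)+\Psi+\langle\delta,d\rangle\sum_r\delta_rd_r^2-\tfrac14\langle\delta,d\rangle^2\langle\sigma,d\rangle,$$
where
$$\Psi=[FGF]+[GFG]=\sum_sd_s\Big(\big(\textstyle\sum_rR_{rs}\xi_rd_r\big)^2+\big(\sum_rR_{sr}\eta_rd_r\big)^2\Big).$$
Let the first pair be nondegenerate, and mark the quantities of the second with a prime.

*The vectors $\alpha$ and $\beta$.* The term $\phi_1$ determines $\sigma$. The coefficient of $d_r^2$ then determines $\kappa_r$, and that of $d_r^3$ determines
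$$\mu_r=4C_{rr}+\sigma_rR_{rr}^2+(\sigma_r-4)\rho_r .$$
Multiply by $4\rho_r$, and use $\rho_rR_{rr}^2=C_{rr}^2$ and $2C_{rr}=\rho_r+\kappa_r$. This shows that both $\rho_r$ and $\rho_r'$ are roots of
$$(5\sigma_r-8)t^2+\big((8+2\sigma_r)\kappa_r-4\mu_r\big)t+\sigma_r\kappa_r^2 .$$
Hence $\rho_r'\in\{\rho_r,\rho_r^*\}$.

If $\sigma_r<8/5$, then $\rho_r^*<0$, so $\rho_r'=\rho_r$ and $\delta_r'=\pm\delta_r$. At most one index $r$ has $\sigma_r>8/5$. For that index $\sigma_r^2-4\rho_r'=(\sum_{s\ne r}\delta_s')^2$, so condition 3 excludes $\rho'_r=\rho_r^*$. Thus $\delta_r'=\pm\delta_r$ for all $r$.

Both vectors have sum zero, so condition 2 gives $\delta'=\pm\delta$. After exchanging the ends of the second pair if necessary, $\alpha'=\alpha$ and $\beta'=\beta$.

*The matrix $C$.* Now $\phi_2$ determines $C+C^T$, and then $\phi_3$ determines $\Psi$. For $r\ne s$, the coefficient of $d_r^2d_s$ in $\Psi$ is
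$$\frac{C_{rs}^2}{\beta_s}+\frac{C_{sr}^2}{\alpha_s}+2C_{rr}\Big(\frac{C_{sr}}{\beta_r}+\frac{C_{rs}}{\alpha_r}\Big).$$
Write $C'_{rs}=C_{rs}+t$ and $C'_{sr}=C_{sr}-t$. Equality of this coefficient gives $t(t+2\Theta_{rs})=0$. Exchanging $r$ and $s$ gives $t(t-2\Theta_{sr})=0$. By condition 4, $t=0$. Hence $C'=C$.

Choose the signs of the columns so that $\xi,\eta,\xi',\eta'$ have positive entries. Then $\xi'=\xi$ and $R'=R$. The orthogonal map $U'U^T$ therefore carries $(\nu,U,V)$ to $(\nu',U',V')$. ∎

### 2.3 Principal Frames of Generic Clouds

The frames of a generic cloud need not be independent of each other, so nondegeneracy requires an argument. The following proposition lets us test identities between frames on very special clouds.

Let $\mathcal A$ be a family of $k$-element sets of indices. Consider the real tuples $(Y,(V_A)_{A\in\mathcal A})$ in which each $\Sigma_A(Y)$ has simple spectrum and $V_A\in SO(n)$ diagonalizes it. The eigenvalues may appear in any order, and the sets need not consist of nearest neighbors. Let $\mathcal C$ be the closure of the set of these tuples. Let $W$ be the group of signed permutation matrices of determinant one. Then $\mathcal C$ is invariant under $V_A\mapsto V_AP$ with $P\in W$, for each $A$ separately.

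**Proposition 2.4.** *(a) If a polynomial with rational coefficients vanishes at one point of $\mathcal C$ with $Y$ generic, then it vanishes on $\mathcal C$.*

*(b) Let $Y$ be any cloud, let $A\in\mathcal A$, and let $V\in SO(n)$ diagonalize $\Sigma_A(Y)$. Then $\mathcal C$ contains a point over $Y$ with $V_A=V$.*

The proof is in the appendix.

**Lemma 2.5.** *If $X$ is generic, $j\in A_i$ and $i\in A_j$, then the framed pair $(x_i,U_i),(x_j,U_j)$ is nondegenerate.*

*Proof.* Each condition of Definition 2.2 says that a rational function over $\mathbb Q$ of the points and frames is nonzero. By Proposition 2.4(a) with $\mathcal A=\{A_i,A_j\}$, it suffices to find, for each such function, a point of $\mathcal C$ where it is defined and nonzero.

In a coordinate plane, place $x_i$ at $(1,-1)$, place $x_j$ at $(\sqrt3,-1)$, and place all other points at the origin. Then $\Sigma_{A_i}$ and $\Sigma_{A_j}$ have rank one, with ranges spanned by $x_j$ and $x_i$ respectively. Perturb the cloud within the plane, and then by much less out of the plane. In the limit we obtain a point of $\mathcal C$ at which the first two columns of both frames span the plane, and
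$$\alpha=(\tfrac34,\tfrac14,0,\dots,0),\qquad\beta=(\tfrac12,\tfrac12,0,\dots,0),\qquad C_{rr}=\sqrt{\rho_r}\cos\tfrac\pi{12}\quad(r=1,2).$$

For $r=1,2$ we have $\kappa_r>0$ and $\sigma_r<8/5$, so $\rho^*_r<0$. Conditions 1 and 3 hold for these indices. Condition 2 holds whenever $I$ contains exactly one of them. By the row and column sums of $C$, the parentheses in $\Theta_{12}$ and $\Theta_{21}$ both equal
$$\frac{C_{11}\delta_1}{\rho_1}+\frac{C_{22}\delta_2}{\rho_2}=\tfrac14\big(\sqrt8-\sqrt{8/3}\big)\cos\tfrac\pi{12}>0 .$$
So condition 4 holds for the indices $1,2$. Multiplying both frames by one element of $W$ moves these two indices to any other two. This covers all the conditions. ∎

## 3 Identifiability from Ellipsoid Barcodes

This section is devoted to the following theorem.

**Theorem 3.1.** *Let $2\le n<k<N$ and $D=n(n+1)/2$. Let $X$ be a cloud of $N$ points in $\mathbb R^n$, and let $a^1,\dots,a^{D+1}$ be shapes such that $(X,a^1,\dots,a^{D+1})$ is generic.*

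*(a) Up to congruence, only finitely many admissible clouds $Y$ satisfy $B(Y,a^p)=B(X,a^p)$ for $p=1,\dots,D$.*

*(b) There is a constant $C$, depending on $X$, $k$ and the shapes, such that every $Y$ sufficiently close to $X$ satisfies*
$$\min_{\Phi\ \mathrm{isometry}}\ \max_i\|\Phi(y_i)-x_i\|\le C\max_{p\le D}d_b\big(B(Y,a^p),B(X,a^p)\big).$$

*(c) Suppose that $X$ has a mutual minimum spanning tree for the shape $a^{D+1}$. Then every admissible cloud $Y$ with $B(Y,a^p)=B(X,a^p)$ for $p=1,\dots,D+1$ is congruent to $X$.*

The clouds $Y$ lie in $\mathbb R^n$ and use the same $k$, but they are not assumed generic. Generic shapes can be chosen with decreasing entries, and arbitrarily close to any prescribed nonincreasing shapes.

We use one observation repeatedly. Suppose that $X$ is generic over the field generated by some shapes. By Lemma 1.5(a), the order of the edge values, including any ties, is constant near $X$. Near $X$, the sorted lists of finite bar lengths thus form an analytic map
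$$b(Y)=\big(\varepsilon_e(Y,a^p)\big)_{p,\ e\in T^p}\tag{5}$$
for fixed spanning trees $T^p$. By the same lemma, $b$ has constant rank near $X$.

### 3.1 Obstructions to Identifiability

Two phenomena explain the form of the theorem. The first is that only one bar in each barcode sees the relative position of two distant clusters.

**Proposition 3.2.** *Let $N\ge2k+2$, and fix fewer than $D$ shapes. There is a nonempty open set of clouds, almost all of which share their degree-zero barcodes for these shapes with infinitely many pairwise noncongruent clouds.*

*Proof.* Take two clusters of at least $k+1$ points each. Place them so far apart that every neighbor set lies in the cluster of its point, and every edge value within a cluster is smaller than every edge value between the clusters. Let $X$ be such a cloud, generic over the field generated by the shapes.

The separate infinitesimal motions of the two clusters form a space of dimension $2D$. They change only the longest finite bar of each barcode. Hence $\dim\ker db>D$. By the constant rank theorem, the fiber of $b$ through $X$ has dimension greater than $D$. It cannot lie in finitely many congruence classes. ∎

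The second phenomenon is that a point which is nobody's neighbor can be flipped.

**Example 3.3.** Let $N\ge k+2$, and let $\mathbf e_n$ be the last standard basis vector. Take $x_1=0,x_2,\dots,x_{N-1}$ in the hyperplane $\mathbf e_n^\perp$, with norms at most $1/4$ and distinct pairwise distances. Put $x_N=\mathbf e_n$. Let $X$ be a small generic perturbation of this cloud, and obtain $Y$ by replacing $x_N$ with $2x_1-x_N$.

The two clouds have the same neighbor sets, and none of these contains $N$. So they have the same frames. For every shape close enough to $(1,\dots,1)$, inequality (1) shows that both minimum spanning trees attach the last point to $x_1$ as a leaf. The value of this edge is the same in both clouds, because $f$ is even in $y-x$. Thus $B(X,a)=B(Y,a)$ for all such shapes.

The clouds are not congruent, since their sums of squared distances differ by $4\langle x_N-x_1,\sum_{i<N}(x_i-x_1)\rangle\neq0$.

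### 3.2 Proof of Identifiability

The proof has three steps. In Subsection 3.2.1 we show that any $D$ spanning trees of contacts make the ellipsoids infinitesimally rigid. In Subsection 3.2.2 we show that the framed pairs along a mutual tree can be assembled in only one way that is consistent with PCA. In Subsection 3.2.3 we combine the two. The first $D$ barcodes leave finitely many candidates, and the last shape is generic with respect to each of them. One value per edge then determines the whole function of Proposition 2.3.

#### 3.2.1 Infinitesimal Rigidity

Here we allow $n=1$. We also let the $A_i$ be arbitrary fixed $k$-element sets with $i\notin A_i$, and define the frames from them.

**Proposition 3.4.** *Let $T^1,\dots,T^D$ be any spanning trees, and let $(X,a^1,\dots,a^D)$ be generic. For $ij\in T^p$, let $z_{ij}^p$ and $w_{ij}^p$ be the contact point and normal for the shape $a^p$.*

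*(a) If vectors $\tau_1,\dots,\tau_N$ satisfy $\langle w^p_{ij},\tau_j-\tau_i\rangle=0$ for all $p\le n$ and $ij\in T^p$, then they are all equal.*

*(b) Let $\zeta_i(z)=\tau_i+\Omega_iz$ be infinitesimal motions with $\Omega_i=\Omega_j$ whenever $A_i=A_j$. Suppose that*
$$\langle w^p_{ij},\zeta_j(z^p_{ij})-\zeta_i(z^p_{ij})\rangle=0\qquad\text{for all }p\le D\text{ and }ij\in T^p.\tag{6}$$
*Then the $\zeta_i$ are all equal.*

*Proof.* We use induction on $n$. For $n=1$ both claims hold because $w\neq0$ and $T^1$ is connected. Let $n\ge2$.

*Reduction to one configuration.* After the normalization $\tau_1=0$ or $\zeta_1=0$, each claim says that a matrix has full column rank. Its entries are analytic and semialgebraic over $\mathbb Q$ on the set of $(X,a^1,\dots,a^D)$ with distinct points and simple spectra.

This set is connected, because the excluded clouds form a semialgebraic set of codimension at least two. For coincident points this is clear. If $Z_A$ has a repeated singular value, its singular value decomposition loses one parameter, and one rotation in it becomes redundant. By Lemma 1.5(a), it therefore suffices to find one point of the set where the rank is full.

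*Nearly flat clouds.* We take $x_i=(\bar x_i,t^4h_i)\in\mathbb R^{n-1}\times\mathbb R$ and let $t\downarrow0$. The points $\bar x_i$, the heights $h_i$ and shapes $\bar a^p\in(0,\infty)^{n-1}$ are fixed and jointly generic. An overline denotes an object attached to the cloud $(\bar x_i)$.

At $t=0$ the matrix $\Sigma_{A_i}$ is $\bar\Sigma_{A_i}\oplus0$, which has simple spectrum. First-order perturbation shows that the columns of $U_i$ are
$$\big(\bar u_r,\ t^4\langle m_i,\bar u_r\rangle\big)+O(t^8)\quad(r<n),\qquad(-t^4m_i,\ 1)+O(t^8).$$
Here the $\bar u_r$ are the columns of $\bar U_i$, and
$$m_i=\bar\Sigma_{A_i}^{-1}\sum_{l\in A_i}h_l(\bar x_l-\bar c_{A_i}).$$
We use three kinds of shapes. For each we find the limiting behavior of the contact along an edge $ij$.

*Ordinary shapes $(\bar a^p,1)$.* By continuity, $w\to(\bar w,0)$ and $z\to(\bar z,0)$.

*The thin shape $(1,\dots,1,t^4)$.* We claim that $z$ stays bounded and $w/\|w\|\to\pm\mathbf e_n$. Multiply the last coordinate by $t^{-4}$. The centers become $(\bar x_i,h_i)$, and the matrices converge to the positive definite matrices
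$$\begin{pmatrix}I&m_i\\m_i^T&1+\|m_i\|^2\end{pmatrix}.$$
It suffices to show that the contact normal of the limiting pair has a nonzero last coordinate. If that coordinate were zero, (2) would make the normal equal to $(\bar x_j-\bar x_i,0)$, and (3) would give $\lambda=1/2$. The last coordinate of (2) would then read
$$2(h_j-h_i)=\langle m_i+m_j,\bar x_j-\bar x_i\rangle .$$
By genericity this would be an identity of rational functions. It fails when $\bar x_i=\bar x_j$ and the data are otherwise generic. The vectors $m_i,m_j$ remain defined there, since neither $A_i$ nor $A_j$ contains both $i$ and $j$. This proves the claim.

*Long shapes $(\bar a^p,t^{-3})$.* We claim that $w\to(\bar w,0)$. If $A_i\neq A_j$, we also claim that $|z_n|\to\infty$ and $z/z_n\to\mathbf e_n$. Multiply the last coordinate by $t^3$. The centers become $(\bar x_i,0)+O(t^7)$, and the matrices become
$$\begin{pmatrix}\bar S_i&-tm_i\\-tm_i^T&1\end{pmatrix}+O(t^2).$$
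The new contact normal and point are $\tilde w=(\bar w,0)+O(t)$ and $\tilde z=(\bar z,0)+O(t)$. The two expressions for the contact point in (2) give
$$\tilde z_n=(1-\lambda)\big(\tilde w_n-t\langle m_i,\bar w\rangle\big)+O(t^2)=-\lambda\big(\tilde w_n-t\langle m_j,\bar w\rangle\big)+O(t^2).$$
Eliminating $\tilde w_n$, we get
$$z_n=t^{-3}\tilde z_n=t^{-2}\lambda(1-\lambda)\langle m_j-m_i,\bar w\rangle+O(t^{-1}).$$

Since $\lambda$ has a limit in $(0,1)$, it remains to check that $\langle m_j-m_i,\bar w\rangle\ne0$. By Lemma 1.5(a) we may replace $\bar a^p$ by $(1,\dots,1)$, so that $\bar w=\bar x_j-\bar x_i$. For $l\in A_i\setminus A_j$, the coefficient of $h_l$ is then
$$-\big\langle\bar\Sigma_{A_i}^{-1}(\bar x_l-\bar c_{A_i}),\ \bar x_j-\bar x_i\big\rangle.$$
It is nonzero because the first vector is nonzero and does not involve $\bar x_i$. This proves the claim.

*Proof of (a).* Give $n-1$ trees ordinary shapes and one tree the thin shape. Suppose that there are solutions of norm one with $\tau_1=0$ for arbitrarily small $t$, and pass to a limit. By (a) in dimension $n-1$, the first $n-1$ coordinates of all the limiting vectors vanish. The thin tree makes their last coordinates equal, hence zero. This contradicts the normalization.

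*Proof of (b).* We have $D=\binom n2+(n-1)+1$. Give $\binom n2$ trees ordinary shapes, $n-1$ trees long shapes, and one tree the thin shape. As before, suppose that there is a limit $(\zeta_i)$ of solutions of norm one with $\zeta_1=0$.

The ordinary trees and (b) in dimension $n-1$ show that the first $n-1$ coordinates of each $\tau_i$ vanish. They also show that the upper left $(n-1)\times(n-1)$ block of each $\Omega_i$ vanishes.

On an edge of a long tree with $A_i\ne A_j$, divide (6) by $z_n$ and pass to the limit. This gives
$$\langle(\bar w,0),\Omega_j\mathbf e_n-\Omega_i\mathbf e_n\rangle=0 .$$
If $A_i=A_j$, the same equation holds by assumption. The vectors $\Omega_i\mathbf e_n$ lie in $\mathbb R^{n-1}\times\{0\}$, so they vanish by (a) in dimension $n-1$.

Each $\zeta_i$ is now a translation along $\mathbf e_n$. The thin tree makes these translations equal, hence zero. This is again a contradiction. ∎

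#### 3.2.2 Assembling the Edges of a Tree

The framed pairs along a tree can be reconnected into other trees, and reflected in the axes at every joint. We show that PCA rules out all such rearrangements.

**Proposition 3.5.** *Let $X$ be generic with a mutual spanning tree $T$. Let $Y$ be admissible with a spanning tree $T'$. Suppose that there is a bijection $e\mapsto e'$ between their edges such that corresponding framed pairs are congruent. Then $Y$ is congruent to $X$.*

*Proof.* Let $\Phi_e$ be an isometry carrying the framed pair $e$ to $e'$, and let $L_e$ be its linear part. Move $Y$ so that one of the $\Phi_e$ is the identity. We show that all of them are.

**Step 1: $Y$ is generic.** For each neighbor set $A$ of $Y$, fix a principal frame $V_A\in SO(n)$. Call a product of matrices $V_A$, $V_A^T$ and diagonal sign matrices a *word*.

Let $e=ij$ and $f=il$ be distinct edges of $T$. Let $A$ and $B$ be the neighbor sets in $Y$ of the points $\Phi_e(x_i)$ and $\Phi_f(x_i)$. There are diagonal sign matrices $G_e,G_f$ with
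$$L_eU_i=V_AG_e,\qquad L_fU_i=V_BG_f,\qquad\text{so that}\quad L_eL_f^T=V_AG_eG_fV_B^T.\tag{7}$$
Since $T$ is connected, every $L_e$ and every $U_i$ is a word.

For an oriented edge $c$ of $T$, let $v_c$ be its vector in $X$. Then $v_c'=L_cv_c$ is the vector of $c'$ in $Y$, for one of its orientations. Hence the coordinates of $X$ are polynomials over $\mathbb Q$ in $Y$ and the $V_A$. The $V_A$ are algebraic over $\mathbb Q(Y)$, because the spectra are simple. So $\mathbb Q(Y)$ has transcendence degree $nN$.

**Step 2: $L_e=\pm L_f$.** Keep $i,e,f$ as above and orient all edges away from $i$. For a vertex $u$, let $\chi_u$ be the indicator vector of the edges on the path from $i$ to $u$. Let $\bar\chi$ be the mean of these vectors over $A_i$. Then
$$\Sigma_{A_i}(X)=\sum_{c,d}Q_{cd}\,v_cv_d^T,\qquad Q=\sum_{u\in A_i}(\chi_u-\bar\chi)(\chi_u-\bar\chi)^T.\tag{8}$$
No path from $i$ uses both $e$ and $f$. Moreover $j,l\in A_i$, because $T$ is mutual. Therefore $Q_{ef}=-k\bar\chi(e)\bar\chi(f)\neq0$.

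The matrix
$$U_i^T\Sigma_{A_i}(X)U_i=\sum_{c,d} Q_{cd}\,(U_i^TL_c^Tv_c')(U_i^TL_d^Tv_d')^T$$
is diagonal. Express each $U_i^TL_c^T$ as a word, using $G_eV_A^T$ for $c=e$ and $G_fV_B^T$ for $c=f$. The off-diagonal entries become polynomials in $Y$ and its frames. By Step 1 and Proposition 2.4(a), they vanish on the whole set $\mathcal C$ associated with the neighbor sets of $Y$.

Since $T'$ is a tree, we may prescribe the vectors $v_c'$ freely. Set all of them to zero except $v'_e$ and $v'_f$. At every point of $\mathcal C$ over such a cloud, the vectors $p=G_eV_A^Tv_e'$ and $q=G_fV_B^Tv_f'$ satisfy
$$Q_{ee}\,p_rp_s+Q_{ef}\,(p_rq_s+p_sq_r)+Q_{ff}\,q_rq_s=0\qquad(r\ne s).\tag{9}$$

Suppose that $A\neq B$, and take $v'_e,v'_f\ne0$. By the invariance of $\mathcal C$, equation (9) remains true when $p$ and $q$ are moved by independent elements of $W$. We may thus assume $p_1q_1\ne0$. Replacing $(p_1,p_2)$ by $(-p_1,-p_2)$ and subtracting gives $p_1q_2+p_2q_1=0$. The same argument applied to $(-p_2,p_1)$ gives $p_1q_1-p_2q_2=0$. Hence $(p_1^2+p_2^2)(q_1^2+q_2^2)=0$, a contradiction. So $A=B$.

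Let $\gamma_1,\dots,\gamma_n$ be the diagonal entries of $G_eG_f$, and fix $r\ne s$. Let $M$ be the $n\times2$ matrix with columns $v'_e,v'_f$. For the clouds under consideration, $\Sigma_A(Y)=MQ^\circ M^T$ with a fixed symmetric $2\times2$ matrix $Q^\circ$. Let $g,h$ be an orthonormal eigenbasis of $Q^\circ$. Choose $M$ with rows $g^T,h^T$ in positions $r,s$ and zeros elsewhere.

Then $\Sigma_A(Y)$ is diagonal, so Proposition 2.4(b) allows $V_A=I$. Equation (9) becomes
$$Q_{ee}g_1h_1+Q_{ef}(\gamma_sg_1h_2+\gamma_rg_2h_1)+Q_{ff}\gamma_r\gamma_sg_2h_2=0 .$$
Exchanging $g$ and $h$ and subtracting gives $Q_{ef}(\gamma_s-\gamma_r)\det(g,h)=0$. Thus $G_eG_f=\pm I$, and (7) yields $L_e=\pm L_f$.

**Step 3: $\Phi_e=\Phi_f$.** We return to the actual clouds $X$ and $Y$. By Step 2, $L_c=\pm I$ for every edge $c$. Orient each $c'$ so that its vector is $v_c$. As in (8),
$$\Sigma_A(Y)=\sum_{c,d} Q'_{cd}\,v_cv_d^T ,$$
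where $Q'$ is a nonzero rational symmetric matrix. Its image is spanned by the signed indicator vectors of the paths in $T'$ between elements of $A$.

By (7), the frame $U_i$ diagonalizes both $\Sigma_{A_i}(X)$ and $\Sigma_A(Y)$, so these matrices commute. The tuple $(v_c)$ is generic. Hence $MQM^T$ and $MQ'M^T$ commute for every $n\times(N-1)$ matrix $M$.

Let the first row of $M$ be $g\in\ker Q'$, let the second row $h$ be arbitrary, and let the other rows vanish. Commutation gives $(h^TQ'h)(g^TQh)=0$ for all $h$, so $Qg=0$. Therefore $\operatorname{im}Q\subset\operatorname{im}Q'$.

The vector $\chi_j-\chi_l$ lies in $\operatorname{im}Q$. It follows that the $1$-chain $e'-f'$ of $T'$ has its boundary supported on $A$. The point $\Phi_e(x_i)$ is an endpoint of $e'$, and it does not belong to its own neighbor set $A$. So it cancels in this boundary, which means that it is the tail of both $e'$ and $f'$ or the head of both.

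The same holds for $\Phi_f(x_i)$, since $B=A$. Two edges of a tree share at most one vertex, so $\Phi_e(x_i)=\Phi_f(x_i)$. This point is the tail of $e'$ exactly when $L_e=I$, and the tail of $f'$ exactly when $L_f=I$. Hence $L_e=L_f$ and $\Phi_e=\Phi_f$.

Since $T$ is connected, all the $\Phi_e$ are equal. ∎

#### 3.2.3 From Barcodes to Point Clouds

*Proof of Theorem 3.1.* Call an admissible cloud **aligned** if its first point, and its principal frame there up to signs, are those of $X$. Every admissible cloud can be aligned by an isometry. For clouds near $X$, this isometry can be taken near the identity. Write $\mathbf a=(a^1,\dots,a^D)$, and let $b$ be the map (5) for these shapes.

(b) A velocity $\dot X$ induces velocities $\dot U_i$ of the frames. Each ellipsoid then moves by the infinitesimal motion
$$\zeta_i(z)=\dot x_i+\dot U_iU_i^T(z-x_i),$$
whose linear part depends only on $A_i$. If $db(\dot X)=0$, then (4) gives (6). By Proposition 3.4(b), all the $\zeta_i$ are equal. If also $\dot x_1=0$ and $\dot U_1=0$, they all vanish.

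Thus $Y\mapsto(b(Y),y_1,U_1(Y))$ has injective differential at $X$. For aligned $Y$ near $X$, it follows that
$$\max_i\|y_i-x_i\|\le C\,\|b(Y)-b(X)\|_\infty .\tag{10}$$
For $Y$ close to $X$, no optimal matching of the barcodes uses the diagonal. The norm on the right then equals the largest of the $D$ bottleneck distances.

(a) The number of bars determines the number of points. Let $\mathcal F$ be the set of aligned clouds with the same first $D$ barcodes as $X$. By (10), $X$ is an isolated point of $\mathcal F$.

Let $Y\in\mathcal F$. The set $\mathcal F$ can be defined using $Y$ in place of $X$, so it is semialgebraic over $\mathbb Q(Y,\mathbf a)$. By Lemma 1.5(b), the coordinates of $X$ are algebraic over this field. Comparing transcendence degrees shows that $(Y,\mathbf a)$ is generic.

The proof of (10) therefore applies at $Y$, and $Y$ is isolated in $\mathcal F$ too. By Lemma 1.5(b), $\mathcal F$ is finite, and all its points have coordinates algebraic over $\mathbb Q(X,\mathbf a)$.

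(c) We may assume that $Y\in\mathcal F$. By the preceding sentence, $a^{D+1}$ is generic over $\mathbb Q(X,Y)$. For this shape, let $T$ be a mutual minimum spanning tree of $X$, and let $T'$ be a minimum spanning tree of $Y$. Equality of the last barcodes gives a bijection $e\mapsto e'$ with
$$\varepsilon_e(X,a^{D+1})=\varepsilon_{e'}(Y,a^{D+1}).$$
By Lemmas 1.5(a) and 2.1, $\varepsilon_e(X,a)=\varepsilon_{e'}(Y,a)$ for every shape $a$. By Lemma 2.5 and Proposition 2.3, the framed pairs $e$ and $e'$ are congruent. Proposition 3.5 now shows that $Y$ is congruent to $X$. ∎

## 4 Examples

### 4.1 Nearly Straight Point Clouds

The following family shows how far apart Rips and ellipsoid barcodes can be. Similar families with trivial higher Rips persistence appear in [SK24].

**Example 4.1.** Let $X$ be a small perturbation of $N$ equally spaced points on a line, listed in order. For $i<j<l$, the longest side of the triangle $x_ix_jx_l$ is $x_ix_l$. At every scale, the first vertex of the Rips complex is either isolated or has a link that is a cone on the second vertex. Removing vertices in order shows that every component is contractible.

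The Rips barcodes in all degrees therefore record only the $N-1$ consecutive distances. Their fibers have dimension $(n-1)(N-1)-\binom n2$ modulo isometries.

Now suppose that the largest entry of $a^{D+1}$ is less than twice the smallest. By (1), for a small enough perturbation, the minimum spanning tree is the path through the points in order. It is mutual because $k\ge2$. For generic shapes, $D+1$ ellipsoid barcodes thus determine almost every cloud in this open set.

### 4.2 Random Samples

**Corollary 4.2.** *Fix a generic tuple of shapes $(a^1,\dots,a^{D+1})$. Let $\mu$ be a probability measure on $\mathbb R^n$ with compact connected support, which gives mass zero to every algebraic hypersurface. Suppose that there are $c,m>0$ such that every ball of radius $t\le1$ centered on the support has mass between $t^m/c$ and $ct^m$.*

*Then there is a constant $C$ with the following property. For all large $N$ and $C\log N\le k<N$, with probability at least $1-2/N$, a cloud of $N$ independent samples from $\mu$ is determined up to congruence, among admissible clouds, by its $D+1$ ellipsoid barcodes in degree zero.*

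*Proof.* By Fubini's theorem, every nonzero polynomial is almost surely nonzero at the sample. So the sample and the shapes are almost surely jointly generic. It remains to check that the last tree is mutual.

Let $t=(2c\log N/N)^{1/m}$. For large $N$, a maximal $t$-separated subset of the support has at most $N$ points. The $t$-ball around each of them is missed by the sample with probability at most $N^{-2}$. So with probability at least $1-1/N$, the closed $2t$-balls around the sample cover the support.

Since the support is connected, the pairs of sample points at distance at most $4t$ then form a connected graph. Let $q$ be the ratio of the largest to the smallest entry of $a^{D+1}$. By (1), every edge of a minimum spanning tree for this shape has Euclidean length at most $4qt$.

Given one sample point, the number of other sample points within distance $4qt$ is binomial with mean at most $2c^2(4q)^m\log N$. For $C$ large, Chernoff's bound shows that this number reaches $k$ with probability at most $N^{-2}$. Outside a further event of probability at most $1/N$, any two sample points at distance at most $4qt$ are therefore mutual $k$-nearest neighbors. Theorem 3.1(c) applies. ∎

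The hypotheses hold, for instance, for the uniform measure on a thin tubular neighborhood of a closed connected smooth submanifold. They also hold for the normalized volume of a closed connected analytic submanifold that lies in no algebraic hypersurface.

## 5 Conclusion and Future Directions

The extra expressive power of ellipsoid barcodes has a geometric source. A ball registers only the distance to its neighbor, while an ellipsoid of varying shape registers the neighbor's position and orientation. For generic data, $D$ barcodes lock the ellipsoids in place. Along a mutual tree, one more barcode and consistency with PCA leave a single way to connect them.

Three questions remain open:

- Can the cloud be reconstructed in polynomial time?
- How does the constant in Theorem 3.1(b) grow with $N$ for random samples?
- Does an analogue of the theorem hold in $\mathbb R^3$ for ellipsoids with only two different axis lengths?

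## 6 Appendix

*Proof of Proposition 2.4(a).* We allow complex clouds $Y$, and define $\Sigma_A=Z_AZ_A^T$ without conjugation. Let $\Delta_A$ be the discriminant of the characteristic polynomial of $\Sigma_A$. Let $\mathcal Y\subset\mathbb C^{nN}$ be the connected open set where no $\Delta_A$ vanishes, and put
$$\mathcal Z=\{(Y,(V_A))\mid Y\in\mathcal Y,\ V_A\in SO_n(\mathbb C),\ V_A^T\Sigma_A(Y)V_A\text{ is diagonal for all }A\in\mathcal A\}.$$
The eigenvectors of a complex symmetric matrix with simple spectrum form an orthogonal basis, so they can be normalized. Hence $\mathcal Z\to\mathcal Y$ is a covering, and $W^{\mathcal A}$ acts simply transitively on its fibers.

It suffices to prove that $\mathcal Z$ is connected. It is then an irreducible variety of dimension $nN$, defined over $\mathbb Q$. A proper subvariety defined over $\mathbb Q$ has smaller dimension, so it contains no point with $Y$ generic. The polynomial in (a) then vanishes on $\mathcal Z$, and on $\mathcal C$ by continuity.

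Let $H\subset W^{\mathcal A}$ be the stabilizer of a component of $\mathcal Z$. We show that $H$ contains the factor belonging to each $A$.

*The group $H$ projects onto this factor.* Consider the pairs $(Z,V)$ with $V\in SO_n(\mathbb C)$ for which $V^TZZ^TV$ is diagonal and invertible. The rows of $V^TZ$ are orthogonal and non-isotropic. They can be normalized and completed to an orthonormal basis of $\mathbb C^{k-1}$, of determinant one after a change of sign. These pairs therefore form the image of the irreducible variety $SO_n(\mathbb C)\times(\mathbb C^*)^n\times SO_{k-1}(\mathbb C)$ under
$$(V,s,O)\mapsto\big(V\operatorname{diag}(s)\,(I_n\ \ 0)\,O,\ V\big).$$
So the covering of $\mathcal Y$ that records only $V_A$ has a dense irreducible subset, and is connected. Every component of $\mathcal Z$ maps onto it, which proves the claim.

*For $B\ne A$, the polynomials $\Delta_A$ and $\Delta_B$ are coprime.* The connected group $SO_{k-1}(\mathbb C)$ acts on $Z_A$ and preserves $\Delta_A$. So it preserves each irreducible factor up to a scalar. It contains the even permutations of $A$, which act transitively on $A$ since $k\ge3$. Every irreducible factor of $\Delta_A$ thus involves every point indexed by $A$. One of these points does not occur in $\Delta_B$.

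*The group $H$ contains a quarter turn in this factor alone.* By a quarter turn we mean a rotation through $\pm\pi/2$ in a coordinate plane. For small $t\in\mathbb C$, define $p,q$ by $p+\mathrm iq=t$ and $p-\mathrm iq=1$. Consider
$$\Sigma(t)=\begin{pmatrix}1+p&q\\q&1-p\end{pmatrix}\oplus\operatorname{diag}(2,\dots,n-1).$$
The first block has eigenvalues $1\pm\sqrt t$, so the discriminant has a simple zero at $t=0$. The complex rotation through $\theta$ diagonalizes this block exactly when $e^{4\mathrm i\theta}=t$. A loop around $t=0$ therefore changes the frame by a quarter turn.

The map $Y\mapsto\Sigma_A(Y)$ attains every invertible symmetric matrix. It is a submersion there, since a velocity $\dot\Sigma$ is realized by $\dot Z=\frac12\dot\Sigma\Sigma^{-1}Z$. Lift $\Sigma(t)$ to a holomorphic disc $Y(t)$. Near $Y(0)$, the zero set of $\Delta_A$ is a smooth hypersurface transverse to this disc. All small loops around it are freely homotopic in its complement, up to orientation. Each of them thus acts on $V_A$ by a quarter turn.

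By coprimality, we can choose such a loop around a point where no other $\Delta_B$ vanishes. It acts trivially on the other frames, which proves the claim.

The intersection of $H$ with the factor of $A$ is normal in $W$, because $H$ projects onto that factor. It contains one quarter turn, hence all of them. The quarter turns generate $W$: they induce all transpositions, and their squares generate the even sign changes. Hence $H=W^{\mathcal A}$, and $\mathcal Z$ is connected. ∎

*Proof of Proposition 2.4(b).* The $n$ rows of $V^TZ_A$ are orthogonal vectors in $\mathbb R^{k-1}$, and $k-1\ge n$. So they are multiples of orthonormal vectors. A small change of these multiples makes the spectrum of $\Sigma_A$ simple, with $V$ still diagonalizing it. A much smaller perturbation of $Y$ then makes all the spectra simple, and moves this frame arbitrarily little. Choose the other frames arbitrarily, let the perturbations tend to zero, and use the compactness of $SO(n)$. ∎
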